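# A Tight Analysis of Brokerage Without a Common Market Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** In brokerage, one price is posted to two traders, each of whom may buy or sell. When their independent valuations have the same mean, that mean is the best price and earns half of the first-best gain from trade. We ask what remains when the traders disagree on average. With fixed buyer and seller roles, no price guarantees a constant fraction of the first-best. In brokerage, we show that a price always earns 1/3 of it, and that this constant is optimal. It is enough to draw the price from the two means and their midpoint. Two samples per trader also give exactly 1/3, while one sample cannot give more than 5/16. We then study the repeated problem, with a separate Lipschitz mean for each trader, arbitrarily changing noise, and no density assumption. The largest learnable fractions are 1/3 of the first-best and 1/2 of the gain of a distribution-aware oracle. With contexts in dimension $d$, the corresponding regret rates are $T^{(d-1)/d}$ (for $d\ge2$) and $T^{d/(d+1)}$, up to logarithmic factors, under both full and limited feedback.

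## 1 INTRODUCTION

In the brokerage problem (Bolić et al., 2024), two traders hold private valuations $V$ and $W$ for an asset, and a broker quotes a price. Each trader wants to buy if the price is below their valuation and to sell otherwise. If the price separates the valuations, the traders exchange one unit and jointly gain $|V-W|$.

Bachoc, Cesari, and Colomboni (2025), henceforth BCC, study a non-parametric contextual version in which both valuations are zero-mean perturbations of one market value. They show how to learn this value at the optimal rate. They also prove that posting it earns half of the *first-best* $\mathbb E|V-W|$, even when the two distributions differ.

Traders, however, often disagree systematically, because of their inventories, funding costs, or beliefs. *How much of the first-best can a price guarantee when there is no common market value?*

Classical bilateral trade suggests a pessimistic answer: for general independent valuations, no fixed price guarantees a positive fraction (Blumrosen and Dobzinski, 2016). We show that letting the traders choose their roles removes this obstruction, and we determine the optimal constants.

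### 1.1 Formal setting

> **Online Protocol: Contextual Brokerage.** In each round $t=1,\dots,T$:
> 1. Two traders arrive with private valuations $V_t,W_t$, and the broker sees a context $\boldsymbol x_t$.
> 2. The broker posts a price $P_t$ and earns $g(P_t,V_t,W_t)$.
> 3. The broker receives feedback.

The reward is the gain from trade
$$
g(p,v,w):=(v-w)\bigl(\mathbb I\{p\le v\}-\mathbb I\{p\le w\}\bigr)=|v-w|\,\mathbb I\{v\wedge w<p\le v\vee w\}.
$$
*Full feedback* reveals $V_t$ and $W_t$. *Limited feedback* reveals only $\tilde V_t:=\mathbb I\{P_t\le V_t\}$ and $\tilde W_t:=\mathbb I\{P_t\le W_t\}$. The horizon $T\ge2$ is known. An instance satisfies the following conditions.

1. The contexts form a deterministic sequence in $[0,1)^d$.
2. The valuations $V_1,W_1,V_2,W_2,\dots$ are independent and $[0,1]$-valued.
3. The means $\mu_t:=\mathbb E V_t$ and $\nu_t:=\mathbb EW_t$ satisfy $|\mu_t-\mu_s|\vee|\nu_t-\nu_s|\le\|\boldsymbol x_t-\boldsymbol x_s\|_\infty$ for all $s,t$.

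For independent integrable $V,W$ with means $\mu,\nu$, write
$$
\Gamma(p):=\mathbb E\,g(p,V,W),\qquad \mathrm{OPT}:=\sup_p\Gamma(p),\qquad \mathrm{FB}:=\mathbb E|V-W|.
$$
A subscript $t$ refers to the pair $(V_t,W_t)$. By independence,
$$
\Gamma(p)=\mathbb E\bigl[(V-\nu)\mathbb I\{p\le V\}\bigr]+\mathbb E\bigl[(W-\mu)\mathbb I\{p\le W\}\bigr].\tag{1}
$$
For a benchmark $\mathrm B\in\{\mathrm{FB},\mathrm{OPT}\}$, the *$\alpha$-regret* of an algorithm is
$$
R_T^{\mathrm B}(\alpha):=\sup_{\text{instances}}\ \sum_{t=1}^T\Bigl(\alpha\,\mathrm B_t-\mathbb E\,g(P_t,V_t,W_t)\Bigr).
$$
BCC study $R^{\mathrm{OPT}}_T(1)$ on instances with $\mu_t=\nu_t$ and uniformly bounded densities. Our asymptotic notation hides constants depending on $d$.

**Discussion on modeling assumptions.** We allow real prices. A price outside $[0,1]$ earns nothing and its two bits are known in advance, so this gives the broker no extra power.

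We treat an indifferent trader as a buyer, as the feedback bits do. BCC also count a trade when $p=v\wedge w$. The two conventions agree for atomless valuations.

Our hard instances are finitely supported, but they do not rely on ties. Add independent noises, uniform on $[-\sigma,\sigma]$, to both valuations. The new pair has bounded densities and the same means, and its gain function satisfies
$$
\bigl|\Gamma_\sigma(p)-\mathbb E\,\Gamma(p-\xi)\bigr|\le2\sigma,\qquad \xi\sim\mathrm{Unif}[-\sigma,\sigma].\tag{2}
$$
A broker facing the original pair can therefore imitate one facing the smoothed pair, by adding noise to the observed valuations and subtracting noise from the price. Since $\Gamma$ is a step function, both benchmarks converge as $\sigma\to0$. Thus all our lower bounds also hold for valuations with densities. In Theorems 6 and 8(ii), the density bound grows with $T$.

### 1.2 Our contributions

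1. For any independent valuations, a price drawn uniformly from $\mu$, $\nu$, and $\frac{\mu+\nu}2$ earns $\mathrm{FB}/3$ (Theorem 1). Knowing both distributions does not improve this constant (Theorem 2).
2. Two samples from each trader suffice to earn $\mathrm{FB}/3$, with no additive error (Theorem 3). With one sample, no rule guarantees more than $5/16$ (Theorem 4).
3. With limited feedback, we obtain $R_T^{\mathrm{FB}}(1/3)=O(T^{(d-1)/d})$ for $d\ge3$, and $\tilde O(\sqrt T)$ for $d\le2$ (Theorem 5). Every algorithm suffers $\Omega(T^{(d-1)/d})$, even with full feedback (Theorem 6).
4. With limited feedback, we obtain $R_T^{\mathrm{OPT}}(1/2)=\tilde O(T^{d/(d+1)})$ (Theorem 7). Both the constant $1/2$ and the exponent are optimal, even with full feedback (Theorem 8).

| Largest learnable fraction of | Common market value (BCC) | Arbitrary means (this paper) |
|---|---|---|
| First-best | $1/2$ | $1/3$ |
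| Distribution-aware oracle | $1$ | $1/2$ |

### 1.3 Related work

**Fixed prices.** With fixed roles, McAfee (2008) obtains half of the first-best when the buyer's median is at least the seller's. Kang and Vondrák (2019) show that, for identical distributions, the mean is optimal and earns half. Without such conditions, the ratio can tend to zero (Blumrosen and Dobzinski, 2016; Colini-Baldeschi et al., 2017). In brokerage, McAfee's condition holds for one of the two directions of trade, but that direction may carry an arbitrarily small share of the first-best.

The closest results are Theorems 5 and 6 of BCC, which give the tight constant $1/2$ for equal means. To our knowledge, no constant was previously stated for arbitrary means.

**Bayesian mechanisms.** With fixed roles, constant guarantees become possible under Bayesian incentive compatibility (Deng et al., 2022), and the optimal constant is $1/2$ (Liu et al., 2026). Cramton et al. (1987) showed that shared ownership can restore efficiency for such mechanisms. Theorem 1 exhibits a related effect for posted prices, which are truthful in dominant strategies.

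**Samples.** With fixed roles, pricing at one sample earns $1/2$ of the first-best for identical distributions and $1/4$ under stochastic dominance (Babaioff et al., 2020). Cai and Wu (2023) study prices based on means or a few samples for the welfare objective. Theorem 3 requires no relation between the two distributions.

**Online learning.** Gain-from-trade guarantees for online brokerage assume a common market value (Bolić et al., 2024; Bachoc et al., 2024; BCC; Zhao, 2026). Coccia et al. (2026) allow a buyer and a seller to have different Lipschitz valuations, without noise, and obtain the rate $\tilde\Theta(T^{(d-1)/d})$ from one-bit feedback. For $d\ge2$, Theorem 5 attains this exponent with two bits under arbitrary noise, against the largest fraction of the first-best that is then attainable. Approximate regret was introduced to bilateral trade by Azar et al. (2022).

### 1.4 Techniques and challenges

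When the means differ, the first-best has three sources: typical valuations, rare high valuations of one trader, and rare low valuations of the other. These may require prices in three disjoint regions, which explains the constant $1/3$.

Our main tool is a pointwise inequality for three equally spaced prices. Its error terms have expectation zero when the outer prices are the two means. Otherwise, their expectations are linear in the estimation errors, with coefficients given by the feedback bits. Learning then reduces to online gradient descent (Zinkevich, 2003), combined with chaining in the manner of Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017).

Finitely many samples cannot estimate a mean to multiplicative accuracy, so the two-sample rule uses ranks. As in single-sample prophet inequalities (Rubinstein et al., 2020), we draw all values first and decide afterward which ones are samples. The desired inequality fails for one pattern of ranks, up to symmetry. We show that independence forces the other patterns to compensate.

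For the distribution-aware oracle, we use a linear error bound that holds once the two means are well separated relative to the estimation error. Until then the broker explores. Noise makes this phase longer, but it also creates enough gain from trade to pay for it.

## 2 $\frac13$-APPROXIMATION OF FIRST-BEST

### 2.1 Three prices suffice

**Lemma 1.** *Let $a,b\in\mathbb R$ and $m:=\frac{a+b}2$. Let $N(x):=\mathbb I\{a\le x\}+\mathbb I\{m\le x\}+\mathbb I\{b\le x\}$. Set $k:=2$ if $a\ge b$ and $k:=1$ otherwise. Then, for all $v,w\in\mathbb R$,*
$$
\begin{aligned}
&g(a,v,w)+g(m,v,w)+g(b,v,w)\\
&\qquad\ge|v-w|+(v-a)\bigl(k-N(w)\bigr)+(w-b)\bigl(3-k-N(v)\bigr).
\end{aligned}
$$

*Proof.* After translating, and exchanging $(v,a)$ with $(w,b)$ if necessary, we may assume $a=r\ge0$, $m=0$, $b=-r$, and $k=2$. The left-hand side equals
$$
(v-w)\bigl(N(v)-N(w)\bigr)=\Phi(v)+\Psi(w)+(v-r)\bigl(2-N(w)\bigr)+(w+r)\bigl(1-N(v)\bigr),
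$$
where $\Phi(x):=(x+r)N(x)-2(x-r)$ and $\Psi(x):=(x-r)N(x)-(x+r)$. These functions take the following values.

| | $x<-r$ | $-r\le x<0$ | $0\le x<r$ | $x\ge r$ |
|---|---|---|---|---|
| $\Phi(x)$ | $2r-2x$ | $3r-x$ | $4r$ | $x+5r$ |
| $\Psi(x)$ | $-x-r$ | $-2r$ | $x-3r$ | $2x-4r$ |

In every column, $\Phi(x)\ge|x|+3r$ and $\Psi(x)\ge|x|-3r$. Hence $\Phi(v)+\Psi(w)\ge|v|+|w|\ge|v-w|$. ∎

**Theorem 1.** *If $V$ and $W$ are independent integrable random variables with means $\mu$ and $\nu$, then*
$$
\Gamma(\mu)+\Gamma\Bigl(\frac{\mu+\nu}2\Bigr)+\Gamma(\nu)\ \ge\ \mathbb E|V-W|.
$$
*In particular, $\mathrm{OPT}\ge\mathrm{FB}/3$.*

*Proof.* Apply Lemma 1 with $a=\mu$ and $b=\nu$. By independence, the last two terms have expectation zero. ∎

The proof uses only $\mathbb E[V\mid W]=\mu$ and $\mathbb E[W\mid V]=\nu$. It therefore also covers, for example, traders exposed to a common volatility shock.

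### 2.2 The constant is optimal

**Theorem 2.** *For every $\varepsilon>0$, there are independent $[0,1]$-valued $V,W$ with bounded densities such that $\mathrm{OPT}\le(\frac13+\varepsilon)\mathrm{FB}$. Consequently, every algorithm has $R_T^{\mathrm{FB}}(\alpha)=\Omega(T)$ for each fixed $\alpha>1/3$.*

*Proof.* Fix $\delta\in(0,\frac12)$. Let $V=1/\delta$ with probability $\delta$ and $V=0$ otherwise. Let $W$ be an independent copy of $1-V$. Then $\mu=1$ and $\nu=0$, so (1) gives
$$
\Gamma(p)=\mathbb I\{p\le1/\delta\}-\mathbb I\{p\le1-1/\delta\}\le1.
$$
On the other hand,
$$
\mathrm{FB}=\mathbb E(V-W)+2\,\mathbb E(W-V)^+=1+2(1-\delta)^2.
$$
Take $\delta$ small, smooth the pair using (2), and rescale it into $[0,1]$. Repeating this pair in every round gives the second claim. ∎

## 3 FULL FEEDBACK: PRICING FROM SAMPLES

If the two distributions do not change over time, each round of full feedback provides one sample from each trader. We determine how many such rounds are needed to reach the constant $1/3$.

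### 3.1 OutIn and its approximation guarantee

> **Algorithm 1: OutIn (outer or inner samples)**
> 1. Take two samples of $V$ and two of $W$, and sort them as $y_1<y_2<y_3<y_4$.
> 2. If $y_1$ and $y_4$ come from different traders, the *candidates* are $y_1,y_4$. Otherwise, they are $y_2,y_3$.
> 3. Post one of the two candidates uniformly at random.

**Theorem 3.** *Let $V,W$ be independent, integrable, and atomless. The price $P$ that OutIn computes from independent samples satisfies*
$$
\mathbb E\,g(P,V,W)\ge\tfrac13\,\mathbb E|V-W|.
$$

In a stationary market, a broker who remembers only the last two rounds thus earns a third of the first-best in every round from the third onward. The proof is in Appendix A.

*Proof sketch.* Sorting the four samples together with the two valuations gives a word with three V's and three W's. By exchangeability, the surplus over $\mathrm{FB}/3$ is an integral over thresholds $x$ of a score that depends only on this word and on where $x$ cuts it. Only the words VWWVVW and WVVWWV have negative scores. We bound the expected score from below by three terms, each nonnegative by the AM–GM inequality.

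### 3.2 Sample lower bound: OutIn is optimal

**Theorem 4.** *Consider any randomized rule that computes a price $P$ from one sample of each trader. For every $\varepsilon>0$, there are independent $[0,1]$-valued $V,W$ with bounded densities such that*
$$
\mathbb E\,g(P,V,W)\le\bigl(\tfrac5{16}+\varepsilon\bigr)\,\mathbb E|V-W|.
$$

The rule may use the numerical values of the samples and post any price. The proof is in Appendix B.

*Proof sketch.* Averaging over affine changes of coordinates reduces the rule to a single distribution for the position of the price relative to the samples. We then give four instances whose approximation ratios sum to at most $5/4$ in the limit.

## 4 LIMITED FEEDBACK

We return to the contextual model, where the distributions may change in every round.

We use the standard guarantee for projected online gradient descent (Zinkevich, 2003). On an interval of length at most $2\rho$, let $\theta_{j+1}$ be the projection of $\theta_j-\rho\gamma_j/\sqrt j$, where the $\gamma_j\in[-1,1]$ are arbitrary. Then, for every $\theta$ in the interval,
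$$
\sum_{j=1}^n\gamma_j(\theta_j-\theta)\le3\rho\sqrt n.\tag{3}
$$

### 4.1 TriGrad and regret upper bound

Let $\ell:=\lceil(\log_2T)/d\rceil$. A *cell of level $i$* is a dyadic subcube of $[0,1)^d$ with side $2^{-i}$. Each cell $\mathcal C$ of level $i\le\ell$ stores two coefficients $a_{\mathcal C},b_{\mathcal C}\in[-2^{1-i},2^{1-i}]$, initially zero. Each coefficient runs its own gradient descent with $\rho=2^{1-i}$.

> **Algorithm 2: TriGrad (three prices and gradient steps).** In round $t$:
> 1. Let $a_t$ and $b_t$ be the sums of $a_{\mathcal C}$ and of $b_{\mathcal C}$ over the $\ell+1$ cells containing $\boldsymbol x_t$.
> 2. Post $a_t$, $b_t$, or $\frac{a_t+b_t}2$, each with probability $1/3$.
> 3. Set $\kappa_t:=2/3$ if $a_t\ge b_t$, and $\kappa_t:=1/3$ otherwise.
> 4. In each cell containing $\boldsymbol x_t$, update $a_{\mathcal C}$ with gradient $\kappa_t-\tilde W_t$ and $b_{\mathcal C}$ with gradient $1-\kappa_t-\tilde V_t$.

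Unlike BCC's limited-feedback algorithm, TriGrad has no exploration rounds.

**Theorem 5.** *With limited feedback, TriGrad satisfies*
$$
R_T^{\mathrm{FB}}(1/3)=
\begin{cases}
O(\sqrt T)&d=1,\\
O(\sqrt T\log T)&d=2,\\
O\bigl(T^{\frac{d-1}d}\bigr)&d\ge3.
\end{cases}
$$

*Proof.* Put $\gamma_t:=\kappa_t-\tilde W_t$ and $\gamma'_t:=1-\kappa_t-\tilde V_t$. Apply Lemma 1 with $(a,b)=(a_t,b_t)$. Given the past, $V_t$ and $W_t$ are independent, and the expectations of $\tilde V_t$ and $\tilde W_t$ are those of $N(V_t)/3$ and $N(W_t)/3$. Therefore
$$
\tfrac13\mathrm{FB}_t-\mathbb E\,g(P_t,V_t,W_t)\le\mathbb E\bigl[\gamma_t(a_t-\mu_t)+\gamma'_t(b_t-\nu_t)\bigr].\tag{4}
$$

For a visited cell $\mathcal C$, let $t(\mathcal C)$ be the time of its first visit. Define $a^*_{\mathcal C}:=\mu_{t(\mathcal C)}-\mu_{t(\mathcal C')}$, where $\mathcal C'$ is the parent of $\mathcal C$, and define $a^*_{\mathcal C}:=\mu_1$ at the root. At level $i$ we have $|a^*_{\mathcal C}|\le2^{1-i}$. The sum of $a^*_{\mathcal C}$ over the cells containing $\boldsymbol x_t$ telescopes and lies within $2^{-\ell}$ of $\mu_t$.

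Let $n_{\mathcal C}$ be the number of visits to $\mathcal C$. By (3) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\sum_{t=1}^T\gamma_t(a_t-\mu_t)
&\le T2^{-\ell}+\sum_{i=0}^\ell6\cdot2^{-i}\sum_{\mathcal C\text{ of level }i}\sqrt{n_{\mathcal C}}\\
&\le T2^{-\ell}+6\sqrt T\sum_{i=0}^\ell2^{i(d/2-1)}.
\end{aligned}
$$
The same bound holds for $\sum_t\gamma_t'(b_t-\nu_t)$. Sum (4) over $t$ and substitute the value of $\ell$. ∎

### 4.2 Regret lower bound: TriGrad is optimal for $d\ge3$

The next bound uses a standard packing construction, as in Coccia et al. (2026).

**Theorem 6.** *Even with full feedback, every algorithm has $R_T^{\mathrm{FB}}(1/3)=\Omega\bigl(T^{\frac{d-1}d}\bigr)$.*

*Proof.* Let $K:=\lceil T^{1/d}\rceil$ and $\beta:=1/(18K)$. Use $T$ distinct contexts from the grid of spacing $1/K$. In each round, draw $j$ independently and uniformly from $\{1,\dots,6\}$, and set
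$$
V_t:=\tfrac12+(j-1)\beta,\qquad W_t:=\tfrac12+j\beta.
$$
Every realization of these draws defines a valid instance with $\mathrm{FB}_t=\beta$. A given price produces a trade for at most one value of $j$, so the broker earns at most $\beta/6$ per round on average. Some realization therefore gives $1/3$-regret at least $T\beta/6$. ∎

## 5 $\frac12$-APPROXIMATION OF THE DISTRIBUTION-AWARE ORACLE

With a common market value, the best price is determined by the mean. With two different means, it also depends on the current noise distributions, which the broker cannot learn in advance.

### 5.1 SepTra and regret upper bound

Let $V,W$ be independent and $[0,1]$-valued, and put $\Delta:=|\mu-\nu|$. If $\mu\ge\nu$, define
$$
S:=\mathbb E(\nu-V)^++\mathbb E(W-\mu)^+.
$$
Otherwise, define $S$ with the traders exchanged.

**Lemma 2.** *The following hold.*

*(i) $\mathrm{OPT}\le\Delta+S$, and $\Gamma(p)\ge S-2|p-\mu|$ for every $p$.*

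*(ii) $\mathbb E|V-\mu|+\mathbb E|W-\nu|\le4\Delta+2S$.*

*(iii) Suppose that $\Delta>0$ and $|a-\mu|\vee|b-\nu|\le\Delta/10$. If $P$ is uniform between $a$ and $b$ and independent of $(V,W)$, then*
$$
\tfrac12\mathrm{OPT}-\mathbb E\,\Gamma(P)\le(a-\mu)\bigl(\tfrac12-\mathbb P(P\le W)\bigr)+(b-\nu)\bigl(\tfrac12-\mathbb P(P\le V)\bigr)-\frac{\Delta^2}{200}.
$$

In particular, a uniform price between the two means earns at least $\mathrm{OPT}/2$.

Let $L:=\ln(6T^2)$ and $h:=1/\lceil(T/L^2)^{1/(d+1)}\rceil$. Partition the context space into cubes of side $h$, and run the following procedure separately in each cube.

> **Algorithm 3: SepTra (separate and track).** Initialize $a=b=\frac12$ and $r=1$.
>
> *Separate.* For $j=1,2,\dots$, as long as $|a-b|<22r$:
> 1. In each of the next $2^j$ rounds of this cube, do the following. With probability $1/4$, post a uniform $U_t\in[0,1]$ and record $\xi_t:=\tilde V_t-\mathbb I\{U_t\le a\}$ and $\zeta_t:=\tilde W_t-\mathbb I\{U_t\le b\}$. Otherwise, post $a$ and record $\xi_t=\zeta_t=0$.
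> 2. With sums taken over this epoch, add $4\cdot2^{-j}\sum\xi_t$ to $a$ and $4\cdot2^{-j}\sum\zeta_t$ to $b$. Clip both to $[0,1]$.
> 3. Set $Z_j:=\sum(|\xi_t|+|\zeta_t|)$ and $r:=h+16\cdot2^{-j}(\sqrt{LZ_j}+L)$.
>
> *Track.* Freeze the intervals $[a-r,a+r]$ and $[b-r,b+r]$. In each remaining round:
>
> 4. Post a uniform price between $a$ and $b$.
> 5. Update $a$ with gradient $\frac12-\tilde W_t$ and $b$ with gradient $\frac12-\tilde V_t$, using gradient descent on the frozen intervals with $\rho=r$.

**Theorem 7.** *With limited feedback, SepTra satisfies*
$$
R_T^{\mathrm{OPT}}(1/2)=O\Bigl(T^{\frac d{d+1}}(\log T)^{\frac2{d+1}}\Bigr).
$$

Appendix C proves Lemma 2 and Theorem 7.

*Proof sketch.* A round of the first phase costs at most $14r-S_t/4$. By Lemma 2(ii), the negative term pays for the effect of that round's noise on the next confidence radius. In $n$ rounds of the second phase, gradient descent costs $O(r\sqrt n+hn)$, while Lemma 2(iii) supplies a surplus of order $r^2n$. A cube visited $n$ times therefore contributes $O(hn+L^2)$.

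### 5.2 Regret lower bounds: SepTra is optimal up to logarithms

**Theorem 8.** *Even with full feedback, every algorithm satisfies the following.*

*(i) $R_T^{\mathrm{OPT}}(\alpha)=\Omega(T)$ for each fixed $\alpha>1/2$. This holds even if both means are constant and known.*

*(ii) $R_T^{\mathrm{OPT}}(1/2)=\Omega\bigl(T^{\frac d{d+1}}\bigr)$.*

The proof is in Appendix D.

*Proof sketch.* For (i), a narrow window of prices earns about twice as much as any other price, and the window moves randomly while the means stay fixed. For (ii), three markets have disjoint sets of optimal prices and can be distinguished only by observing a rare valuation. The context changes before such an observation becomes likely.

## 6 CONCLUSIONS AND FUTURE WORK

A common market value is not needed for a posted price to earn a constant share of the first-best in brokerage. Dropping it lowers the optimal constant from $1/2$ to $1/3$. This constant can be reached from the two means, from two samples per trader, or asymptotically from two bits per round.

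Our first-best regret bounds do not match for $d=1$. Logarithmic gaps remain for $d=2$ and in Theorem 7. The exact one-sample constant is also open, as is the optimal constant for more than two traders with arbitrary distributions.

## A PROOF OF THEOREM 3

**Reduction to words.** Draw three independent copies of each of $V$ and $W$, and sort them as $X_1<\dots<X_6$. Their owners form a word with three V's and three W's.

There are nine pairs $i<j$ with different letters. For each, apply OutIn to the other four values, and let $k_{ij}\in\{0,1,2\}$ be the number of candidates in $(X_i,X_j)$. This number depends only on the word. Define the score of the cut after position $c$ as
$$
s_c:=\sum_{i\le c<j}(3k_{ij}-2),
$$
where the sum is over pairs with different letters. In particular, $s_0=s_6=0$. Let $c(x)$ be the number of values that are at most $x$. By exchangeability,
$$
\mathbb E\,g(P,V,W)-\tfrac13\mathrm{FB}
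=\frac19\,\mathbb E\sum_{i<j}(X_j-X_i)\Bigl(\frac{k_{ij}}2-\frac13\Bigr)
=\frac1{54}\int_{\mathbb R}\mathbb E\,s_{c(x)}\,\mathrm dx.
$$
It suffices to prove that $\mathbb E\,s_{c(x)}\ge0$ for every $x$.

**The scores.** OutIn is invariant under exchanging the letters and under reversing the order. Up to these symmetries, the twenty words reduce to the following seven. Unlisted pairs have $k_{ij}=0$.

| Word | Pairs with $k_{ij}=1$ | Pairs with $k_{ij}=2$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ |
|---|---|---|---|---|---|---|---|
| VVVWWW | 14, 15, 26, 36 | 16 | 6 | 3 | 0 | 3 | 6 |
| VVWVWW | 13, 15, 26, 46 | 16 | 6 | 3 | 2 | 3 | 6 |
| VVWWVW | 13, 14 | 16, 26 | 6 | 6 | 5 | 4 | 6 |
| VVWWWV | 14, 24, 36, 46 | 15, 25 | 3 | 6 | 11 | 10 | 0 |
| VWVWVW | 14, 36 | 16 | 3 | 1 | 2 | 1 | 3 |
| VWVWWV | 14, 15, 26, 35, 46 | none | 0 | 1 | 2 | 4 | 0 |
| VWWVVW | none | 16 | 0 | −2 | −4 | −2 | 0 |

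For a string with two V's and two W's, define its *tilt* as the average of $\operatorname{sign}(v-w)$ over its four pairs of a V-value $v$ and a W-value $w$. The table gives four facts.

* **(a)** A score can be negative only if both letters occur on both sides of the cut.
* **(b)** If one side consists of two equal letters, the score is at least $3$.
* **(c)** If one side consists of two different letters and the other side has tilt $\tau$, the score is at least $6|\tau|-2$.
* **(d)** If both sides have length three and contain both letters, the score is at least $2$, except for WVV|WWV and VWW|VVW, where it is $-4$.

**Averaging.** Fix $x$, and put $F:=\mathbb P(V\le x)$ and $G:=\mathbb P(W\le x)$. By (a), we may assume $F,G\in(0,1)$. Define
$$
u:=\mathbb P(W<V\mid V,W\le x),\qquad u':=\mathbb P(W<V\mid V,W>x),
$$
and let $z:=2u-1$ and $z':=2u'-1$.

Let $(I,J)$ count the V's and W's to the left of the cut. With $A:=F/(1-F)$ and $B:=G/(1-G)$,
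$$
\mathbb P(I=i,J=j)=(1-F)^3(1-G)^3\binom3i\binom3jA^iB^j.
$$
Given $(I,J)$, the two sides consist of independent draws from the corresponding conditional distributions. A side with two V's and two W's has expected tilt $z$ if it is on the left, and $z'$ if it is on the right.

Given $(I,J)=(2,1)$, the pattern WVV|WWV has probability at most $uu'$. Given $(I,J)=(1,2)$, the pattern VWW|VVW has probability at most $(1-u)(1-u')$. Facts (a)–(d) and Jensen's inequality now give these bounds.

| $(I,J)$ | Lower bound on the conditional expected score |
|---|---|
| $(2,0),(0,2),(3,1),(1,3)$ | $3$ |
| $(1,1)$ | $6\lvert z'\rvert-2$ |
| $(2,2)$ | $6\lvert z\rvert-2$ |
| $(2,1)$ | $2-6uu'$ |
| $(1,2)$ | $2-6(1-u)(1-u')$ |
| all others | $0$ |

By symmetry, assume $D:=A-B\ge0$, and put $Q:=AB\ge B^2$. Using $uu'+(1-u)(1-u')=(1+zz')/2$, we obtain
$$
\frac{\mathbb E\,s_{c(x)}}{9(1-F)^3(1-G)^3}\ge D^2+6Q|z'|+QD^2+6Q^2|z|+QD(2-6uu')+QB(1-3zz').
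$$
Since $uu'=\frac14(1+z)(1+z')\le\frac14+\frac12(|z|+|z'|)$, the right-hand side is at least
$$
\bigl(D^2+4Q^2|z|-3QD|z|\bigr)+Q\bigl(D^2+4|z'|-3D|z'|\bigr)+Q\bigl(2|z'|+2Q|z|-3B|zz'|\bigr).
$$
By the AM–GM inequality,
$$
D^2+4Q^2|z|\ge4QD\sqrt{|z|},\qquad D^2+4|z'|\ge4D\sqrt{|z'|},\qquad 2|z'|+2Q|z|\ge4B\sqrt{|zz'|}.
$$
As $|z|,|z'|\le1$, all three brackets are nonnegative. ∎

## B PROOF OF THEOREM 4

Fix a small $\delta>0$. We construct a finite family of finitely supported instances in $(0,1)$ such that every rule has ratio at most $5/16+O(\delta)$ on one of them. The theorem then follows by smoothing, as in (2).

Start with four base instances, each with independent valuations.

1. $V$ is uniform on $\{-1,1\}$, and $W=0$.
2. Instance 1 with the traders exchanged.
3. $V$ is uniform on $\{1,2\}$, while $W=\delta^{-2}$ with probability $\delta$ and $W=0$ otherwise.
4. Instance 3 with the traders exchanged.

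**Averaging over affine maps.** This step is a finite form of the Hunt–Stein invariance argument (see Lehmann and Romano, 2005). Each possible sample pair $(v',w')$ has $v'\ne w'$, so it defines an invertible affine map $s(z):=w'+z(v'-w')$. Let $\mathcal S$ be the finite set of these maps.

The affine group of the line is solvable, hence amenable as a discrete group. By Følner's criterion (Følner, 1955), it has a finite nonempty subset $\mathcal F$ with
$$
|\mathcal Fs\,\triangle\,\mathcal F|\le\delta|\mathcal F|\qquad\text{for all }s\in\mathcal S.
$$
Composing every member of $\mathcal F$ on the left with one affine contraction preserves this property. We may therefore assume that all members map the four supports into $(0,1)$. Our family consists of the images of the base instances under $\mathcal F$.

Fix a rule. Let $\Pi_\phi$ be the distribution function of its price when the samples of $(V,W)$ are $(\phi(1),\phi(0))$. Set $H_\phi:=\Pi_\phi\circ\phi$ if $\phi$ is increasing, and $H_\phi:=1-\Pi_\phi\circ\phi$ otherwise. Each $H_\phi$ is nondecreasing and $[0,1]$-valued. So is their average $H$ over $\phi\in\mathcal F$.

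Suppose the base samples correspond to $s$ and the base valuations are $(v,w)$. In the image under $\phi$, a trade has probability
$$
\bigl|H_{\phi s}(s^{-1}v)-H_{\phi s}(s^{-1}w)\bigr|.
$$
The differences inside the absolute value have the same sign for all $\phi$. Hence the average of this probability over $\mathcal F$ is at most $|H(s^{-1}v)-H(s^{-1}w)|+\delta$.

**The four ratios.** Let $\varrho_i$ be the approximation ratio averaged over the images of base instance $i$.

In instance 1, $s^{-1}W=0$ and $s^{-1}V$ is uniform on $\{-1,1\}$. In instance 3, all but an $O(\delta)$ fraction of the first-best comes from the event that $W=\delta^{-2}$ and the sample of $W$ is $0$. On this event, $s^{-1}V$ equals $1,2,\frac12$ with probabilities $\frac12,\frac14,\frac14$, and $s^{-1}W$ is larger. Exchanging the traders replaces each coordinate $z$ by $1-z$. Thus, up to additive $O(\delta)$ terms,
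$$
\begin{aligned}
\varrho_1&\le\tfrac12H(1)-\tfrac12H(-1),&\qquad\varrho_3&\le1-\tfrac12H(1)-\tfrac14H(2)-\tfrac14H(\tfrac12),\\
\varrho_2&\le\tfrac12H(2)-\tfrac12H(0),&\varrho_4&\le\tfrac12H(0)+\tfrac14H(-1)+\tfrac14H(\tfrac12).
\end{aligned}
$$
The right-hand sides sum to $1+\frac14\bigl(H(2)-H(-1)\bigr)\le\frac54$. Some member of the family therefore has ratio at most $\frac5{16}+O(\delta)$. ∎

## C PROOFS OF LEMMA 2 AND THEOREM 7

### C.1 Proof of Lemma 2

Assume $\mu\ge\nu$. Define
$$
X:=(V-\nu)\bigl(\mathbb I\{\nu\le V\}-\mathbb I\{p\le V\}\bigr),\qquad
Y:=(W-\mu)\bigl(\mathbb I\{\mu\le W\}-\mathbb I\{p\le W\}\bigr).
$$
Then $0\le X\le|p-\nu|$ and $0\le Y\le|p-\mu|$. Since $\mathbb E(V-\nu)^+=\Delta+\mathbb E(\nu-V)^+$, identity (1) becomes
$$
\Gamma(p)=\Delta+S-\mathbb EX-\mathbb EY.\tag{5}
$$

*(i)* By (5),
$$
\Delta+S-|p-\mu|-|p-\nu|\le\Gamma(p)\le\Delta+S.
$$
These inequalities are symmetric in the traders, so they hold for either order of the means. Now use $|p-\nu|\le|p-\mu|+\Delta$.

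Claims (ii) and (iii) are also symmetric, so we keep the assumption $\mu\ge\nu$.

*(ii)* We have $\mathbb E|V-\mu|=2\mathbb E(\mu-V)^+\le2\Delta+2\mathbb E(\nu-V)^+$. Likewise, $\mathbb E|W-\nu|\le2\Delta+2\mathbb E(W-\mu)^+$. Add the two bounds.

*(iii)* Put $e:=a-\mu$, $e':=\nu-b$, and $D:=a-b=\Delta+e+e'$. Then $D\ge4\Delta/5$ and $|e|,|e'|\le D/8$. Take $p=P$ in the definitions of $X$ and $Y$, and let $q(v):=\mathbb P(P>v)$.

If $v\ge\nu$, then $\mathbb E[X\mid V=v]=(v-\nu)q(v)$. Whenever $q(v)>0$, we have $v\le a-Dq(v)$. Since $a-\nu=D-e'$, it follows that
$$
\mathbb E[X\mid V=v]\le\frac D4-e'q(v)-D\Bigl(q(v)-\frac12\Bigr)^2.\tag{6}
$$
If $v<\nu$, then $q(v)\ge7/8$, and hence
$$
\mathbb E[X\mid V=v]-\tfrac12(\nu-v)=(\nu-v)\bigl(\tfrac12-q(v)\bigr)\le0\le\frac D4-e'q(v).
$$

Let $\theta:=\mu-\Delta/10\ge\nu$. For $v\ge\theta$ we have $q(v)\le1/4$, so the last term subtracted in (6) is at least $D/16\ge\Delta/20$. Moreover, $V\le\theta+\mathbb I\{V\ge\theta\}$, which gives $\mathbb P(V\ge\theta)\ge\Delta/10$. Therefore
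$$
\mathbb EX-\tfrac12\mathbb E(\nu-V)^+\le\frac D4-e'\,\mathbb P(P>V)-\frac{\Delta^2}{200}.
$$
Apply the same argument after reflecting $x\mapsto1-x$ and exchanging the traders. Since $P$ is atomless, this gives
$$
\mathbb EY-\tfrac12\mathbb E(W-\mu)^+\le\frac D4-e\,\mathbb P(P\le W).
$$
By (5) and (i), $\frac12\mathrm{OPT}-\mathbb E\,\Gamma(P)\le\mathbb EX+\mathbb EY-\frac12(\Delta+S)$. Insert the last two bounds and use $D-\Delta=e+e'$. ∎

### C.2 Proof of Theorem 7

Call a state $(a,b,r)$ of a cube *valid* if $|a-\mu_t|\vee|b-\nu_t|\le r$ for every round $t$ of that cube. The initial state is valid.

**Confidence radii.** Condition on the past at the start of an epoch that is completed. The variables $\xi_t\in\{-1,0,1\}$ of this epoch are independent, with
$$
\mathbb E\xi_t=\tfrac14(\mu_t-a),\qquad\mathbb E|\xi_t|=\tfrac14\mathbb E|V_t-a|.
$$
Put $\Sigma:=\sum\mathbb E|\xi_t|$. By Bernstein's inequality and the lower-tail Chernoff bound, with probability at least $1-3e^{-L}$,
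$$
\Bigl|\sum(\xi_t-\mathbb E\xi_t)\Bigr|\le\sqrt{2L\Sigma}+\tfrac43L
\qquad\text{and}\qquad
Z_j\ge\Sigma-\sqrt{2L\Sigma}\ge\tfrac12\Sigma-L.
$$
Together these bound the deviation by $4(\sqrt{LZ_j}+L)$. The same holds for $\zeta_t$.

Each mean varies by at most $h$ within a cube, and clipping cannot increase the error. The new state is therefore valid with probability at least $1-6e^{-L}$. There are at most $T$ epochs in total, so some epoch produces an invalid state with probability at most $1/T$. Rounds that follow such an epoch contribute at most $1$ to the expected regret.

Now fix a cube visited $n$ times, and consider its other rounds.

**The Separate phase.** Divide the rounds of the cube into consecutive blocks of lengths $2,4,8,\dots$, the last possibly incomplete. Let $n_j$ be the length of block $j$. Let $I_j$ indicate that this block is run in the Separate phase and that all states up to its start are valid. Let $r_j$ be the radius used in it.

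When $I_j=1$, we have $\Delta_t\le24r_j$. By Lemma 2(i), the conditional $1/2$-regret of a round in this block is at most
$$
\tfrac12(\Delta_t+S_t)-\tfrac34(S_t-2r_j)\le14r_j-\tfrac14S_t.
$$
By Lemma 2(ii), the conditional expectation of $|\xi_t|+|\zeta_t|$ is at most
$$
\tfrac14(2r_j+4\Delta_t+2S_t)\le25r_j+\tfrac12S_t.
$$
Define
$$
A_j:=\mathbb E[I_jn_jr_j],\qquad B_j:=\mathbb E[I_j]\sum_{t\in\text{block }j}S_t.
$$
The regret of the phase is then at most $14\sum_jA_j-\frac14\sum_jB_j$. For a complete block, $\mathbb E[I_jZ_j]\le25A_j+\frac12B_j$.

Since $n_{j+1}\le2^{j+1}$, the update of the radius gives, for an absolute constant $c$,
$$
n_{j+1}r_{j+1}\le n_{j+1}h+32\bigl(\sqrt{LZ_j}+L\bigr)\le n_{j+1}h+\frac{Z_j}{100}+cL.
$$
As $I_{j+1}\le I_j$, it follows that
$$
A_{j+1}\le n_{j+1}h+\tfrac14A_j+\tfrac1{200}B_j+cL.
$$
We have $A_1\le2$, and there are $O(L)$ blocks. Summing yields
$$
\sum_jA_j\le\tfrac1{150}\sum_jB_j+O(hn+L^2).
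$$
Because $\frac{14}{150}<\frac14$, the regret of the phase is $O(hn+L^2)$.

**The Track phase.** Condition on entering this phase in a valid state, with $n'\le n$ rounds remaining. Then $\Delta_t\ge20r$ in every round of the cube. All iterates satisfy
$$
|a_t-\mu_t|\vee|b_t-\nu_t|\le2r\le\Delta_t/10,
$$
so Lemma 2(iii) applies throughout.

Fix a round $t_0$ of the cube. The means $\mu_{t_0},\nu_{t_0}$ lie in the frozen intervals and are within $h$ of $\mu_t,\nu_t$. Use them as comparators in (3). The gradients have magnitude $1/2$, so the regret of the phase is at most
$$
6r\sqrt{n'}+hn'-\frac{(20r)^2}{200}\,n'\le\frac92+hn'.
$$

Summing over the $h^{-d}$ cubes gives $R_T^{\mathrm{OPT}}(1/2)=O(hT+h^{-d}L^2)$. The choice of $h$ completes the proof. ∎

## D PROOF OF THEOREM 8

In both parts we draw the instance at random and bound the average regret from below. Some fixed instance then has at least that regret.

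**(i)** Let $\delta=1/N$ for an integer $N\ge10$. For $z\in\{\frac12+k\delta^2:0\le k<N\}$, define independent valuations as follows.

* With probability $1-\delta$, $V=z+\delta^2$. Otherwise $V$ takes the value that makes $\mathbb EV=1$. This value exceeds $1$.
* With probability $1-\delta$, $W=z$. Otherwise $W$ takes the value that makes $\mathbb EW=0$. This value is negative.

By (1),
$$
\Gamma(p)=1-\mathbb E\bigl[V\,\mathbb I\{V<p\}\bigr]-\mathbb E\bigl[(1-W)\,\mathbb I\{W\ge p\}\bigr].
$$
Both subtracted terms are nonnegative, and both vanish on the window $(z,z+\delta^2]$. Thus $\mathrm{OPT}=1$. Outside the window, one of the two terms is at least $(1-\delta)(\frac12-\delta)$, so $\Gamma(p)\le\frac12+2\delta$.

Draw $z$ uniformly and independently in every round. The windows are disjoint, so any algorithm earns at most $\frac12+3\delta$ per round on average. Choose $\delta$ with $\frac12+3\delta<\alpha$. All valuations lie in $[-1/\delta,1/\delta]$, and a single affine rescaling places them in $(0,1)$. The means are constant and the $\alpha$-regret is linear.

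**(ii)** Let $K:=\lceil T^{1/(d+1)}\rceil$ and $\beta:=1/(400K)$. Present the $K^d$ points of the grid of spacing $1/K$ one after another, each for $K$ consecutive rounds, stopping at time $T$.

Put $v_0:=\frac12$ and $w_0:=\frac12+\beta$. Independently assign each grid point one of the following types.

| Type | Probability | Valuations |
|---|---|---|
| $0$ | $0.8$ | $V=v_0$ and $W=w_0$ |
| $+$ | $0.1$ | as in type $0$, except that $V=w_0+\frac14$ with probability $40\beta$ |
| $-$ | $0.1$ | as in type $0$, except that $W=v_0-\frac14$ with probability $40\beta$ |

Each mean varies by less than $40\beta<1/K$ across types, so every assignment is a valid instance.

A price in $(v_0,w_0]$ earns at most $\beta$ under every type. A higher price earns at most $10\beta$ under type $+$ and nothing otherwise. A lower price earns at most $10\beta$ under type $-$ and nothing otherwise. Hence any price chosen independently of the type earns at most $\beta$ on average. The oracle earns $\beta$ under type $0$ and $10\beta$ under the other two, for an average of $2.8\beta$.

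Couple the algorithm with a copy that shares its random seed and its history before the current block, but observes $(v_0,w_0)$ throughout this block. The copy's prices are independent of the current type. The two algorithms agree until a rare valuation is observed. This never happens under type $0$, and it has probability at most $40\beta K=0.1$ under the other types.

The algorithm therefore earns at most $\beta+0.2\cdot0.1\cdot10\beta=1.2\beta$ per round on average. Its average $1/2$-regret is at least
$$
(1.4-1.2)\beta T=\frac T{2000K}=\Omega\bigl(T^{\frac d{d+1}}\bigr).\qquad∎
$$
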